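# Near-optimality of spectral limited memory preconditioners among stable low-rank preconditioners for symmetric indefinite problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Second-level preconditioners for symmetric linear systems are usually built from approximate eigenvectors, although arbitrary vectors and many update formulas are available. We prove that little is lost by using eigenvectors, provided that convergence is required to survive small perturbations. Let $A$ be any nonsingular symmetric matrix of order $N$ and condition number $\kappa$, scaled to unit norm. Let $H$ be any real matrix, possibly nonsymmetric, that differs from the identity by rank $k$. Suppose that $n$ steps of GMRES reduce the residual by a factor $\varepsilon/(3n)$ for every right-hand side and every real matrix within relative distance $\eta$ of $AH$, and put $\Gamma=2N\kappa/\eta$. For each $\gamma\in(0,1]$, we show that some positive definite preconditioner built on $O(\gamma^{-2}k\log\Gamma\,\log^3(2\kappa))$ eigenvectors of $A$ gives MINRES the convergence factor $\varepsilon^{1/((1+\gamma)n)}$ per step. The bound holds from step $(1+\gamma)n+3$ on and has a prefactor polynomial in $\Gamma$. The order $k\log\Gamma$ cannot be improved, even for $\kappa\leqslant2$, and the statement is false without the perturbations. The results concern storage and iteration counts, not the cost of finding the eigenvectors.

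KEY WORDS: deflation; limited memory; GMRES; MINRES; potential theory; symmetric indefinite matrices

## 1. INTRODUCTION

When many linear systems with the same matrix have to be solved, it is natural to keep a few vectors from one solution process in order to accelerate the next. Deflation and recycling methods [1–4] use these vectors in a projection. Limited memory preconditioners (LMP) [5, 6] use them in a low-rank correction of an existing first-level preconditioner. In both cases one has to decide which vectors to keep, and the usual answer is approximate eigenvectors.

Gratton, Mercier, Tardieu and Vasseur [7] have extended the LMP to symmetric indefinite matrices and have described the preconditioned spectrum for an arbitrary set of vectors. Their preconditioner is indefinite in general, so they combine it with GMRES. In the experiment where exact eigenvectors could be computed, these gave the lowest iteration counts [7, Section 4.2]. The paper closes by proposing update formulas for the nonsymmetric case, a direction pursued in [8]. This raises a basic question. How much could be gained over eigenvectors by the best vectors and the best formula, symmetric or not?

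The optimality statements known to us concern condition numbers or enclosing intervals. In the positive definite case, interlacing shows that extreme eigenvectors are the best choice for these criteria; see [6] for the interlacing property and [9] for an optimality result. The effect of inexact eigenvectors is studied in [10], and spectral preconditioning is compared with deflation on the same vectors in [11]. Farrell [12] bounds the number of distinct eigenvalues after a low-rank change, and GMRES for perturbed matrices is analyzed in [13, 14]. The lower bounds of [15] apply to all algorithms, but for the worst matrix with a given condition number. None of these results compares eigenvectors with all other choices in terms of the convergence obtained on a given matrix.

There are two difficulties. First, convergence depends on the whole spectrum, and a correction of rank one can move every eigenvalue. Suitable vectors that are not eigenvectors can merge the eigenvalues into far fewer distinct values (Section 4.1). Secondly, a nonsymmetric correction obeys no interlacing law and produces a nonnormal matrix, whose eigenvalues do not determine the behaviour of GMRES [16].

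Our main objective is to show that neither effect is worth more than a polylogarithmic factor in storage, once convergence has to persist under perturbations of relative size $\eta$. Let $A$ be symmetric and nonsingular with unit norm, and let $\operatorname{rank}(H-I_N)\leqslant k$. Let $\varepsilon$ be $3n$ times the worst relative GMRES residual at step $n$, over all right-hand sides and all such perturbations of $AH$. With $\Gamma=2N\kappa/\eta$ and $0<\gamma\leqslant1$, Theorem 2 provides a positive definite preconditioner built on

$$O\big(\gamma^{-2}k\log\Gamma\,\log^3(2\kappa)\big)$$

eigenvectors for which the MINRES residuals satisfy

$$\|r_{m+3}\|\leqslant\Gamma^{O(1)}\,\varepsilon^{m/((1+\gamma)n)}\,\|r_0\|,\qquad m\geqslant(1+\gamma)n .$$

No assumption is made on the inertia of $A$, on the distribution of its eigenvalues or on the norm of $H$. The perturbations express a stability requirement. We do not claim a rounding error analysis of any implementation.

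The proof uses logarithmic potentials, a classical tool for Krylov subspace methods [17, 18], and replaces eigenvalues by tiny intervals, an idea going back to Greenbaum [19]. We compare the spectra of perturbations of $A$ and $AH$ through their log-determinants, as is done in random matrix theory [20], relying on a regularization theorem of Jain, Sah and Sawhney [21]. This shows that the eigenvalues of $A$ at which a residual polynomial for $AH$ is large can be charged to zeros of that polynomial, with few exceptions. The exceptions are the eigenvalues that we deflate. A harmonic measure estimate in the spirit of Benedicks [22] then shows that all other eigenvalues can be handled with a small increase of the degree.

The paper is organized as follows. Section 2 recalls the preconditioners and the known results that we use. Section 3 contains the preparatory lemmas and the main theorem. In Section 4, we apply the theorem to a model spectrum and prove, with the help of the Fan–Pall theorem [23], that its dependence on $\eta$ is optimal. Conclusions are drawn in Section 5.

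## 2. LIMITED MEMORY PRECONDITIONERS AND WORST-CASE CONVERGENCE

In this section, we fix the notation, define the preconditioners and the measure of convergence, and collect some facts from potential theory.

### 2.1. Notation

Coefficient matrices, preconditioners, perturbations and right-hand sides are real. We write $\|\cdot\|$ for the Euclidean norm, $\Lambda(B)$ for the spectrum of $B$, and $\Pi_n$ for the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. The letter $i$ is the imaginary unit and $\Delta$ is the Laplacian on $\mathbb C=\mathbb R^2$. The letter $C$ denotes a positive absolute constant, whose value may change between occurrences. Numbered constants keep their value.

### 2.2. Limited memory preconditioners

The matrix $A$ below may already include a symmetric first-level preconditioner.

**Definition 1** ([6, 7])
Let $A$ be symmetric and nonsingular of order $N$, and let $S\in\mathbb R^{N\times k}$ be such that $S^TAS$ is nonsingular. The LMP built on $S$ is

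$$H=P^TP+S(S^TAS)^{-1}S^T,\qquad P=I_N-AS(S^TAS)^{-1}S^T. \tag{1}$$

The rank of $H-I_N$ is at most $2k$. Let $Z$ and $Z_\perp$ be orthonormal bases of the range of $S$ and of its orthogonal complement. By [7, Theorem 2 and its proof],

$$[Z,Z_\perp]^TAH\,[Z,Z_\perp]=\begin{pmatrix}I_k&0\\ *&(Z_\perp^TA^{-1}Z_\perp)^{-1}\end{pmatrix}. \tag{2}$$

If $S$ consists of $K$ orthonormal eigenvectors, with $AS=S\Theta$ and $\Theta$ diagonal, then (1) reduces to the first of the two matrices

$$I_N+S(\Theta^{-1}-I_K)S^T,\qquad I_N+S(|\Theta|^{-1}-I_K)S^T .$$

The second one is positive definite. We call either of them a *spectral LMP* and denote it by $H_S$; our results hold for both. The matrix $AH_S$ is symmetric. Its spectrum is obtained from that of $A$ by moving the $K$ selected eigenvalues into $\{-1,1\}$.

### 2.3. Worst-case convergence

**Definition 2**
For a square matrix $B$, a finite set $X\subset\mathbb C$ and $\eta\geqslant0$, let

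$$\psi_n(B)=\max_{\|b\|=1}\min_{p\in\Pi_n}\|p(B)b\|,\qquad \psi_n^\eta(B)=\sup_{\|E\|\leqslant\eta\|B\|}\psi_n(B+E),\qquad \varphi_n(X)=\min_{p\in\Pi_n}\max_{x\in X}|p(x)| ,$$

with $\varphi_n(\emptyset)=0$.

Thus $\psi_n(B)$ is the worst relative residual after $n$ steps of full GMRES, or of MINRES if $B$ is symmetric. In $\psi^\eta_n$, the polynomial may depend on both $b$ and $E$.

For symmetric $B$ we have $\psi_n(B)=\varphi_n(\Lambda(B))$. If $X\subset\mathbb R\setminus\{0\}$ has more than $n$ points, then

$$\frac1{\varphi_n(X)}=\min\ \sum_{j=0}^n\prod_{l\neq j}\frac{|x_l|}{|x_l-x_j|}, \tag{3}$$

where the minimum is over distinct $x_0,\dots,x_n\in X$. Both facts are due to Greenbaum [24]; see also [25].

The next result follows from Lemma 5.1 and Theorem 5.2 of [21], which give its two conclusions for a Gaussian perturbation with probabilities at least $3/4$ and $1/2$. Similar results were obtained independently in [26].

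**Theorem 1** (Jain, Sah and Sawhney)
Let $B\in\mathbb R^{N\times N}$ with $\|B\|\leqslant1$, and let $0<t<1/2$. There is a real $E$ with $\|E\|\leqslant t$ such that the $N$ eigenvalues of $B+E$ are at mutual distance at least $(t/N)^C$, and $B+E$ has an eigenvector matrix with condition number at most $(N/t)^C$.

### 2.4. Green functions

We refer to [27, 28] for potential theory. Call $\mathcal E\subset\mathbb R\setminus\{0\}$ *admissible* if it is a nonempty finite union of nondegenerate compact intervals. For the complement of such a set in the extended plane, let $G(z,w)$ be the Green function, let $g(z)=G(z,\infty)$, and let $\omega_z$ be the harmonic measure at $z$. Green functions are extended by zero on $\mathcal E$. They are then nonnegative, and continuous and subharmonic away from their poles. For $z\notin\mathcal E$ and $w\neq z$,

$$\log|z-w|=g(z)+\int\log|x-w|\,d\omega_z(x)-G(z,w). \tag{4}$$

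Let $V(z)=\text{const}+\int\log|z-w|\,d\nu(w)$, where $\nu$ is a finite positive measure with compact support, and assume that $V$ is bounded on $\mathcal E$. Integrating (4) gives the Poisson–Jensen formula

$$V(z)=\nu(\mathbb C)\,g(z)+\int V\,d\omega_z-\int G(z,w)\,d\nu(w). \tag{5}$$

## 3. NEAR-OPTIMALITY OF THE SPECTRAL LIMITED MEMORY PRECONDITIONER

In this section, we prove the main result, Theorem 2, by way of Lemmas 1–8.

### 3.1. Two properties of residual polynomials

Eigenvalues give no upper bound for GMRES. They do give a lower bound for its worst case, whatever the eigenvectors are.

**Lemma 1**
For every real square matrix $B$ and every $n\geqslant1$, we have $\varphi_n(\Lambda(B))\leqslant3n\,\psi_n(B)$.

*Proof*
For $z\in\Lambda(B)$, the set $\{p\in\Pi_n:|p(z)|\leqslant3n\psi_n(B)\}$ is convex, and $\Pi_n$ is a real affine space of dimension $n$. By Helly's theorem, it suffices to find a common point for any $s\leqslant n+1$ eigenvalues $z_1,\dots,z_s$.

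Choose unit vectors $w_j$ with $w_j^*B=z_jw_j^*$. After multiplying by $i$ if necessary, $\|\operatorname{Re}w_j\|\geqslant1/\sqrt2$. Put $u_j=\operatorname{Re}w_j/\|\operatorname{Re}w_j\|$. Following Bang [29], choose signs so that $y=\sum\pm u_j$ has maximal norm. Changing one sign does not increase the norm, which gives $|u_j^Ty|\geqslant1$. Since $\|y\|\leqslant n+1$, the vector $b=y/\|y\|$ satisfies $|w_j^*b|\geqslant1/(3n)$. The GMRES polynomial $p$ for $b$ satisfies $|p(z_j)|\,|w_j^*b|\leqslant\|p(B)b\|\leqslant\psi_n(B)$, so it is a common point. □

The second property says that spreading out a real spectrum cannot make the problem much easier.

**Lemma 2**
Let $X=\{x_j\}$ and $Y=\{y_j\}$ be finite families of nonzero real numbers such that $|y_j-y_l|\leqslant|x_j-x_l|$ and $|x_j|\leqslant(1+1/N)|y_j|$ for all $j,l$. Then $\varphi_m(Y)\leqslant e\,\varphi_m(X)$ for $m\leqslant N$.

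*Proof*
If $Y$ has at most $m$ distinct points, then $\varphi_m(Y)=0$. Otherwise, take $m+1$ points attaining the minimum in (3) for $Y$. The corresponding points of $X$ are distinct, and passing to them multiplies each product in (3) by at most $(1+1/N)^m\leqslant e$. □

### 3.2. Spectrum of a perturbation of AH

In Sections 3.2–3.5, $A$ is symmetric and nonsingular with $\|A\|=1$ and eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_N$, and $\operatorname{rank}(H-I_N)\leqslant k$. We assume that

$$1\leqslant k<N,\qquad1\leqslant n<N,\qquad0<\eta\leqslant\tfrac12,\qquad\varepsilon:=3n\,\psi_n^\eta(AH)<1,$$

and we put

$$\kappa=\|A^{-1}\|,\quad\delta=\frac1\kappa,\quad\Gamma=\frac{2N\kappa}\eta,\quad\beta=\log\Gamma,\quad\ell=\log(2\kappa),\quad\sigma=\frac{\eta\delta}{8N^2}.$$

Since $\Gamma\geqslant8$, constant factors can be absorbed into $\Gamma^C$. Property (c) of the next lemma is our substitute for interlacing.

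**Lemma 3**
There are real numbers $x_1,\dots,x_N$, complex numbers $z_1,\dots,z_N$, a polynomial $p\in\Pi_n$ and a radius $\rho$ with $\Gamma^{-C}\leqslant\rho\leqslant\delta/32$ such that the following properties hold.

(a) $|x_j-\lambda_j-j\sigma|\leqslant\sigma/4$. In particular, $\delta/2\leqslant|x_j|\leqslant2$, and $|x_j-x_l|\geqslant|\lambda_j-\lambda_l|+\sigma/2$ for $j\neq l$.

(b) The closed discs of radius $\rho$ about the $z_j$ are disjoint, and $|p(z_j)|\leqslant\varepsilon$ for all $j$.

(c) For every smooth compactly supported $f:\mathbb C\to\mathbb R$ and every $t\in(0,1]$,
$$\Big|\sum_jf(x_j)-\sum_jf(z_j)\Big|\leqslant k\log(\Gamma^C/t)\,\|\Delta f\|_{L^1}+kNt^2\|\Delta f\|_{L^\infty}.$$

(d) $\varepsilon\geqslant\Gamma^{-Cn}$.

*Proof*
Put $B=AH$ and $R=B-A$. As $\operatorname{rank}R\leqslant k<N$, some unit vector $y$ satisfies $By=Ay$. Hence $\|B\|\geqslant\delta$, and the smallest singular value of $B$ is at most $1$. A singular matrix has $\psi_n=1$, so no singular matrix lies within distance $\eta\|B\|$ of $B$. Therefore $\|B\|\leqslant1/\eta$ and $\|R\|\leqslant2/\eta$.

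Let $E_1$ be the symmetric matrix that adds $j\sigma$ to $\lambda_j$ in a fixed orthonormal eigenbasis of $A$. Apply Theorem 1 to $(\eta/2)(B+E_1)$ with $t=\eta\sigma/8$. We obtain a real $E_2$ with $\|E_2\|\leqslant\sigma/4$ such that $\tilde B=B+E_1+E_2$ has eigenvalues $z_j$ at mutual distance at least $\Gamma^{-C}$, and an eigenvector matrix with condition number at most $\Gamma^C$. Since $\|E_1+E_2\|\leqslant2N\sigma\leqslant\eta\|B\|$, Lemma 1 gives (b).

The eigenvalues of the symmetric matrix $A+E_1$ are at least $\sigma$ apart. By the Bauer–Fike theorem and continuity, $\tilde A=A+E_1+E_2$ has exactly one eigenvalue $x_j$ within $\sigma/4$ of each of them. This eigenvalue is real because $\tilde A$ is real, which proves (a). Integrating the resolvent over the circles of radius $\sigma/2$ about the points $\lambda_j+j\sigma$ shows that the spectral projectors of $\tilde A$ have norm at most $2$.

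Let $d(z)$ be the distance from $z$ to the set of all $x_j$ and $z_j$. We have shown that the resolvents of $\tilde A$ and $\tilde B$ at $z$ have norm at most $\Gamma^C/d(z)$. Consider

$$u(z)=\sum_j\log|z-z_j|-\sum_j\log|z-x_j| .$$

Since $\tilde B-\tilde A=R$,

$$u(z)=\log\big|\det\big(I_N-(zI_N-\tilde A)^{-1}R\big)\big|=-\log\big|\det\big(I_N+(zI_N-\tilde B)^{-1}R\big)\big| .$$

In each determinant at most $k$ eigenvalues differ from $1$. Hence

$$|u|\leqslant k\log(1+\Gamma^C/d)\leqslant k\log(1+\Gamma^C/t)+k\log^+(t/d).$$

The integral of $\log^+(t/d)$ over the plane is at most $\pi Nt^2$. Property (c) now follows from the identity $\sum f(z_j)-\sum f(x_j)=\frac1{2\pi}\int u\,\Delta f$.

Finally, since $n<N$, one of the discs in (b) contains no zero of $p$. At its centre $z_j$, each factor $1-z_j/w$ of $p$ has modulus at least $\rho/(\rho+|z_j|)\geqslant\Gamma^{-C}$. This gives (d). □

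### 3.3. Harmonic measure of real sets

The following estimates are uniform in the number and the lengths of the intervals. They are the main place where we use that the spectrum of $A$ is real. Part (b) is a variant of an estimate of Benedicks [22].

**Lemma 4**
Let $\mathcal E\subset\{x\in\mathbb R:\delta/4\leqslant|x|\leqslant3\}$ be admissible. Then

(a) $g(it)$ is nondecreasing and $g(it)/t$ is nonincreasing for $t>0$;

(b) $\omega_{it}(\{|x|\geqslant r\})\leqslant4g(it)/g(ir)$ for $t\geqslant0$ and $r>0$;

(c) $\int g(i|x|)\,d\omega_{it}(x)\leqslant C\ell\,g(it)$ for $t\geqslant0$;

(d) $G(0,z)\leqslant g(0)+C\ell\,g(0)/g(i|z|)$ for $|z|\geqslant\delta/32$.

*Proof*
Up to a constant, $g(z)$ equals $\int\log|z-x|\,d\omega_\infty(x)$. Hence $g(it)$ is nondecreasing and $g(\bar z)=g(z)$. In the upper half-plane, $g$ is the Poisson integral of its nonnegative boundary values. This gives the second part of (a). As $|x-re^{i\phi}|^2\leqslant2(x^2+r^2)$, it also gives

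$$g(re^{i\phi})\geqslant\tfrac12|\sin\phi|\,g(ir). \tag{6}$$

In (b) we may assume that $t<r$. Consider the harmonic measure at $it$ of the domain $\{|z|<r\}\setminus\mathcal E$, and let $\alpha$ be its restriction to the circle $|z|=r$. By the maximum principle, $\omega_{it}(\{|x|\geqslant r\})\leqslant\alpha(\mathbb C)$. The harmonic function $-\operatorname{Re}z^2$ is nonnegative at $it$ and nonpositive on $\mathcal E$. Its integral against $\alpha$ is therefore nonnegative, that is, $\int\sin^2\phi\,d\alpha\geqslant\alpha(\mathbb C)/2$. Since $g$ vanishes on $\mathcal E$, (6) yields

$$g(it)=\int g\,d\alpha\geqslant\tfrac14\,g(ir)\,\alpha(\mathbb C),$$

which proves (b).

For (c), cover $\mathcal E$ by at most $C\ell$ sets of the form $r\leqslant|x|<2r$. By (a) and (b), each contributes at most $8g(it)$.

For (d), put $s=|z|$. By (4),

$$G(0,z)-g(0)=\int\log\Big|1-\frac xz\Big|\,d\omega_0(x)\leqslant\int_0^3\frac{\omega_0(\{|x|\geqslant r\})}{r+s}\,dr .$$

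Let $r'=\max\{r,\delta/4\}$. The numerator does not change if $r$ is replaced by $r'$. By (b) and (a), it is at most

$$\frac{4g(0)}{g(ir')}\leqslant\frac{4g(0)}{g(is)}\,\frac{r'+s}{r'} .$$

As $r'+s\leqslant9(r+s)$ and $\int_0^3dr/r'\leqslant C\ell$, the proof is complete. □

### 3.4. Good and bad eigenvalues

Fix $\gamma\in(0,1]$ and put $L=\log(1/\varepsilon)$. Until the end of Lemma 7, we assume that $\gamma\geqslant1/N$ and $L\geqslant1/N$. The other cases are trivial and are treated in Lemma 8. Set

$$\theta=\frac{\gamma}{C_1\ell},$$

where the absolute constant $C_1\geqslant2$ is chosen in Lemma 5.

Let $\chi$ be a fixed smooth radial probability density supported in the unit disc, and let $\chi_\rho(z)=\rho^{-2}\chi(z/\rho)$. With $p$ and $\rho$ from Lemma 3, define

$$v_0=\log|p|+L,\qquad v=v_0*\chi_\rho,\qquad M(t)=\max_{|z|\leqslant t}v(z).$$

The function $v$ is smooth and subharmonic, and its derivatives of order $s=1,2$ are bounded by $Cn\rho^{-s}$. Moreover, $v\geqslant v_0$ and $M(t)\geqslant v(0)\geqslant L$, while $v_0(z_j)\leqslant0$ for all $j$. Below, $w$ runs over the zeros of $p$, counted with multiplicity. Jensen's formula gives

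$$\#\{w:|w|\leqslant t\}\leqslant M(2t)/\log2. \tag{7}$$

**Definition 3**
An index $j$ is *good* if $v(x_j)\leqslant2\theta M(16|x_j|)$, and *bad* otherwise.

Choose $h$ with $\Gamma^{-C}\leqslant h\leqslant\sigma/4$ and $h\|\nabla v\|_{L^\infty}\leqslant\theta L$, and put

$$\mathcal F=\bigcup_{j\ \text{good}}[x_j-h,x_j+h].$$

This set lies in $\{\delta/4\leqslant|x|\leqslant3\}$ and contains no $x_j$ with a bad index. Furthermore,

$$v(x)\leqslant3\theta M(32|x|)\qquad(x\in\mathcal F). \tag{8}$$

Inequality (8) allows $p$ to be exponentially large on $\mathcal F$. The next lemma shows that it nevertheless has almost the same consequence as the inequality $v\leqslant0$.

**Lemma 5**
If $C_1$ is large enough, then every admissible $\mathcal E\subset\mathcal F$ satisfies

$$M(t)\leqslant Cn\,g(it)\qquad(t>0) \tag{9}$$

and

$$L+\sum_w\big(G(0,\cdot)*\chi_\rho\big)(w)\leqslant(1+\gamma/2)\,n\,g(0). \tag{10}$$

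*Proof*
Define $V(z)=ng(z)+\int v^+d\omega_z$ off $\mathcal E$, and $V=v^+$ on $\mathcal E$. This function is continuous, nonnegative, harmonic off $\mathcal E$ and invariant under conjugation. Formula (5), applied to $v$, shows that $v\leqslant V$ and that the left-hand side of (10) is at most $V(0)$.

We first claim that $M(t)\leqslant CV(it)$. For $|z|\leqslant t$, the sub-mean inequality gives

$$v(z)\leqslant\frac2{\pi t^2}\int_0^{2t}\!\!\int_{-2t}^{2t}V(x+iy)\,dx\,dy .$$

In the upper half-plane, $V$ is the Poisson integral of its boundary values. Treating $|s|\leqslant4t$ and $|s|>4t$ separately, we find

$$\int_{-2t}^{2t}\frac{y\,dx}{(x-s)^2+y^2}\leqslant\frac{Ct^2}{s^2+t^2}\qquad(0<y\leqslant2t,\ s\in\mathbb R).$$

Hence $\int_{-2t}^{2t}V(x+iy)\,dx\leqslant CtV(it)$, and the claim follows.

Now let $Q=\sup_{t\geqslant0}V(it)/g(it)$. This is finite because $V-ng$ is bounded and $g(it)\geqslant g(0)>0$. By (8), the claim and Lemma 4(a), we have $v^+(x)\leqslant C\theta Q\,g(i|x|)$ on $\mathcal E$. Inserting this in the definition of $V$ and using Lemma 4(c), we obtain

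$$Q\leqslant n+C\theta\ell\,Q,$$

with $C$ independent of $C_1$. For large $C_1$ we have $C\theta\ell\leqslant\gamma/3$, so that $Q\leqslant n/(1-\gamma/3)\leqslant(1+\gamma/2)n$. Both assertions follow. □

We turn to the bad indices, which we count one scale at a time. Fix a smooth radial function $\zeta\geqslant0$ that vanishes outside $1/2<|z|<2$ and satisfies $\sum_{l\in\mathbb Z}\zeta(2^{-l}z)=1$ for $z\neq0$. Put $\zeta_r(z)=\zeta(z/r)$, and let $\mathcal R$ be the set of powers of two in $(\delta/4,2]$. Then $\#\mathcal R\leqslant C\ell$ and $\sum_{r\in\mathcal R}\zeta_r(x_j)=1$ for every $j$.

**Lemma 6**
Let $r\in\mathcal R$, and let $U$ be continuous and subharmonic on $r/8<|z|<8r$, with $0\leqslant U\leqslant U_r$ there. Put $\tilde U=U*\chi_\rho$. Then

$$\sum_{j\ \mathrm{bad}}\zeta_r(x_j)U(x_j)\leqslant\sum_w\zeta_r(w)\tilde U(w)+\frac{Ck\beta}\theta\,U_r .$$

*Proof*
We may assume that $U_r=1$. Let $\xi:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

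$$a=\theta M(8r),\qquad f=\zeta_r\,\tilde U\,\xi(v/a).$$

If $j$ is bad and $\zeta_r(x_j)\neq0$, then $r<2|x_j|$ and so $v(x_j)>2a$. As $U\leqslant\tilde U$, the sum to be estimated is at most $\sum_jf(x_j)$.

*Step 1: passing from the $x_j$ to the $z_j$.* Let $\mathcal A=\{r/2\leqslant|z|\leqslant2r\}$ and $\mathcal A'=\{r/4\leqslant|z|\leqslant4r\}$. If $\Phi\geqslant0$ is smooth and subharmonic on $\mathcal A'$, integration by parts against a cutoff function gives

$$\int_{\mathcal A}\Delta\Phi\leqslant C\max_{\mathcal A'}\Phi .$$

The choices $\Phi=\tilde U$ and $\Phi=\tilde U^2$ show that $\int_{\mathcal A}(|\Delta\tilde U|+|\nabla\tilde U|^2)\leqslant C$. The same bound holds for $\zeta_r$, by scaling.

Next take $\Phi=\log(1+e^{v/a})$, which is subharmonic and at most $2/\theta$ on $\mathcal A'$. The first two derivatives of $s\mapsto\log(1+e^s)$ are positive, and bounded away from zero on $[1,2]$. Since $\Delta v\geqslant0$, the chain rule gives

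$$|\Delta(\xi(v/a))|+|\nabla(\xi(v/a))|^2\leqslant C\Delta\Phi ,$$

so the integral of the left-hand side over $\mathcal A$ is at most $C/\theta$. All three factors of $f$ lie in $[0,1]$. The product rule and the Cauchy–Schwarz inequality therefore yield $\|\Delta f\|_{L^1}\leqslant C/\theta$.

We also have $\|\Delta f\|_{L^\infty}\leqslant\Gamma^C$, because $\rho\geqslant\Gamma^{-C}$ and $a\geqslant\theta L\geqslant\Gamma^{-C}$. Lemma 3(c), with $t$ a sufficiently large fixed power of $1/\Gamma$, gives

$$\sum_jf(x_j)\leqslant\sum_jf(z_j)+Ck\beta/\theta .$$

*Step 2: passing from the $z_j$ to the zeros of $p$.* Consider the indices with $f(z_j)\neq0$, and let $n_j$ be the number of zeros within distance $\rho$ of $z_j$. The corresponding discs are disjoint and lie in $|z|\leqslant3r$. Hence $\sum n_j\leqslant CM(8r)$ by (7).

Suppose first that some zero $w$ lies within $\rho/N$ of $z_j$. The function $\zeta_r\tilde U$ has Lipschitz constant at most $C/\rho$, so $f(z_j)\leqslant\zeta_r(w)\tilde U(w)+C/N$. Different indices use different zeros. These indices thus contribute at most $\sum_w\zeta_r(w)\tilde U(w)+C$.

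Suppose now that there is no such zero. At the point $z_j$, convolution with $\chi_\rho$ leaves $\log|z-w|$ unchanged if $|z_j-w|>\rho$, and increases it by at most $\log(2N)$ otherwise. Therefore

$$a<v(z_j)\leqslant v_0(z_j)+n_j\log(2N)\leqslant n_j\log(2N).$$

There are at most $CM(8r)\log(2N)/a\leqslant C\beta/\theta$ such indices, and each contributes at most $1$. □

### 3.5. Selection of the eigenvectors

There may be about $n$ bad indices, which can be far too many to deflate. We deflate only those at the scales where $M$ is small. Each of the others will receive its own zero of the new residual polynomial.

**Lemma 7**
The bad indices can be split into two sets $\mathcal I$ and $\mathcal J$ such that

$$\#\mathcal I\leqslant C\gamma^{-2}k\beta\ell^3,\qquad\#\mathcal J<(1+\gamma)n,$$

and such that every admissible $\mathcal E\subset\mathcal F$ satisfies

$$L+\sum_{j\in\mathcal J}G(0,x_j)\leqslant(1+\gamma)\,n\,g(0). \tag{11}$$

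*Proof*
Put $T=C_2k\beta\ell^2/(\theta\gamma)$, where $C_2$ is a large absolute constant. If $n>T$ and $M(8r)>T$ for some $r\in\mathcal R$, let $r_0$ be the smallest such $r$. Otherwise let $r_0=4$. Let $\mathcal I$ consist of the bad indices with $|x_j|<r_0$, and let $\mathcal J$ consist of the other bad indices.

If $r_0=\min\mathcal R$, then $r_0\leqslant\delta/2$ and $\mathcal I$ is empty. In all other cases $n\leqslant T$ or $M(4r_0)\leqslant T$. By (7), $p$ then has at most $T/\log2$ zeros in $|z|\leqslant2r_0$. Summing Lemma 6 with $U=1$ over the scales $r\leqslant r_0$ gives

$$\#\mathcal I\leqslant T/\log2+Ck\beta\ell/\theta ,$$

which is the required bound.

If $\mathcal J$ is empty, (11) follows from (10). Otherwise $r_0\leqslant2$, so that $n>T$ and $M(8r)>T$ for all $r\geqslant r_0$. Summing Lemma 6 with $U=1$ over all scales gives $\#\mathcal J\leqslant n+Ck\beta\ell/\theta<(1+\gamma)n$, if $C_2$ is large.

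Now let $U=G(0,\cdot)$ and $r\geqslant r_0$. By Lemma 4(a) and (9),

$$g(ir/8)\geqslant g(8ir)/64\geqslant T/(Cn).$$

Since $n>T$, Lemma 4(d) allows us to take $U_r=C\ell\,n\,g(0)/T$. For $j\in\mathcal J$, only scales $r\geqslant r_0$ have $\zeta_r(x_j)\neq0$. Summing Lemma 6 over these scales, we obtain

$$\sum_{j\in\mathcal J}G(0,x_j)\leqslant\sum_w\big(G(0,\cdot)*\chi_\rho\big)(w)+\frac{Ck\beta\ell^2}{\theta T}\,n\,g(0),$$

with $C$ independent of $C_2$. For large $C_2$, the last term is at most $\gamma n\,g(0)/2$. Together with (10), this gives (11). □

The splitting does not depend on $\mathcal E$. This allows us to apply (11) to a set that is itself determined by $\mathcal J$.

**Lemma 8**
For every $\gamma\in(0,1]$ there is a set $\mathcal I$ of at most $C\gamma^{-2}k\beta\ell^3$ indices such that, for all integers $m$ with $(1+\gamma)n\leqslant m<N$,

$$\varphi_m(\{x_j:j\notin\mathcal I\})\leqslant\Gamma^C\varepsilon^{m/((1+\gamma)n)} .$$

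*Proof*
If $\gamma<1/N$, let $\mathcal I$ contain all indices. If $L<1/N$, the right-hand side exceeds $1$ and $\mathcal I$ may be empty. Otherwise, take $\mathcal I$ and $\mathcal J$ from Lemma 7 and put $m'=m-\#\mathcal J\geqslant1$. If there is no good index, the left-hand side is zero. We may thus assume that $\mathcal F\neq\emptyset$.

*Step 1: a potential.* The external field $-\frac1{m'}\sum_{j\in\mathcal J}\log|x-x_j|$ is continuous on $\mathcal F$. By the theorem on weighted equilibrium measures [28, Theorem I.1.3], there are a positive measure $\mu$ on $\mathcal F$, of mass $m'$ and finite energy, and a constant $c$ such that

$$W(z)=\int\log|z-y|\,d\mu(y)+\sum_{j\in\mathcal J}\log|z-x_j|+c$$

satisfies $W\geqslant0$ on $\operatorname{supp}\mu$, and $W\leqslant0$ on $\mathcal F$ outside a polar set.

For a good index $j$, let $g_j$ be the Green function, with pole at infinity, of the complement of $[x_j-h,x_j+h]$. The extended maximum principle [27, Theorem 3.6.9] gives $W\leqslant mg_j$ off this interval, and hence everywhere by the sub-mean inequality. In particular, $W\leqslant0$ on all of $\mathcal F$, and

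$$W(x_j+ih/m)\leqslant m\operatorname{arsinh}(1/m)\leqslant1 . \tag{12}$$

Thus $W=0$ on $\operatorname{supp}\mu$. The potential of $\mu$ is then continuous on its support, and so everywhere by the continuity principle [27, Theorem 3.1.3]. Consequently, there is an admissible $\mathcal E$ with $\operatorname{supp}\mu\subset\mathcal E\subset\mathcal F$ on which $W\geqslant-1$. For this set, (5), (11) and $m\geqslant(1+\gamma)n$ give

$$W(0)\geqslant m\,g(0)-\sum_{j\in\mathcal J}G(0,x_j)-1\geqslant\frac{mL}{(1+\gamma)n}-1 . \tag{13}$$

*Step 2: a polynomial.* The measure $\mu$ has no atoms. Choose $t_l\in\operatorname{supp}\mu$ with $\mu((-\infty,t_l])=l$ for $l=1,\dots,m'$, and define $q\in\Pi_m$ by

$$q(z)=\prod_{j\in\mathcal J}\Big(1-\frac z{x_j}\Big)\prod_{l=1}^{m'}\Big(1-\frac z{t_l}\Big).$$

Let $\mu'$ be the counting measure of the $t_l$. For a good index $j$ and $z=x_j+ih/m$,

$$\log|q(z)|=W(z)-W(0)+\int\log\frac{|z-y|}{\max\{|y|,\delta/4\}}\,d(\mu'-\mu)(y).$$

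The measure $\mu'-\mu$ has total mass zero, and its distribution function is bounded by $1$ in modulus. The last integral is therefore at most the total variation of its integrand on $[-3,3]$, which is at most $C\beta$. All zeros of $q$ are real, so $|q(x_j)|\leqslant|q(z)|$. By (12) and (13), the required bound holds at every good point. As $q(x_j)=0$ for $j\in\mathcal J$, the proof is complete. □

### 3.6. Main result

It remains to return from the points $x_j$ to the eigenvalues of $A$. We do this in a way that makes the conclusion stable under small symmetric perturbations.

**Theorem 2**
There is an absolute constant $C_0$ with the following property. Let $A$ be a nonsingular symmetric matrix of order $N$, with $\|A\|=1$ and condition number $\kappa$. Let $H\in\mathbb R^{N\times N}$ satisfy $\operatorname{rank}(H-I_N)\leqslant k$, where $1\leqslant k<N$. Let $n\geqslant1$, $0<\eta\leqslant1/2$ and $0<\gamma\leqslant1$, and put

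$$\Gamma=2N\kappa/\eta,\qquad\varepsilon=3n\,\psi_n^\eta(AH).$$

Then there is a matrix $S$ of

$$K\leqslant C_0\,\gamma^{-2}\,k\,\log\Gamma\,\log^3(2\kappa) \tag{14}$$

orthonormal eigenvectors of $A$ such that, for every integer $m\geqslant(1+\gamma)n$,

$$\psi_{m+3}(AH_S)\leqslant\Gamma^{C_0}\,\varepsilon^{m/((1+\gamma)n)}. \tag{15}$$

The same bound holds for $\psi_{m+3}(B)$ whenever $B$ is symmetric and $\|B-AH_S\|\leqslant\Gamma^{-C_0/\gamma}$.

*Proof*
We prove the last assertion, which contains (15). Put $\eta'=\Gamma^{-C_0/\gamma}$. For large $C_0$ we have $\eta'\leqslant\sigma/4$. Then $B$ is nonsingular for any choice of $S$, and $\psi_{m+3}(B)=0$ if $m\geqslant N$. The bound is also trivial if $\varepsilon\geqslant1$. We may thus assume that $n<m<N$ and $\varepsilon<1$, which is the setting of Section 3.2.

Apply Lemma 8 with $\gamma'=\gamma/5$, and let $S$ consist of the eigenvectors with indices in $\mathcal I$. This choice satisfies (14) and does not depend on $m$. Put $m_1=\lceil m/(1+2\gamma')\rceil\leqslant m$. Since $(1+\gamma')(1+2\gamma')\leqslant1+\gamma$,

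$$\frac{m_1}{(1+\gamma')n}\geqslant\frac m{(1+\gamma)n}\geqslant1 .$$

By Weyl's inequality, the spectrum of $B$ consists of numbers $y_j$, $j\notin\mathcal I$, with $|y_j-\lambda_j|\leqslant\eta'$, and of numbers within $\eta'$ of $\pm1$. We have $|y_j|\geqslant\delta/2$. Lemma 3(a) gives $|y_j-y_l|\leqslant|x_j-x_l|$ and $|x_j-y_j|\leqslant2N\sigma\leqslant|y_j|/N$. By Lemmas 2 and 8, some $q\in\Pi_{m_1}$ satisfies

$$|q(y_j)|\leqslant\Gamma^C\varepsilon^{m/((1+\gamma)n)}\qquad(j\notin\mathcal I).$$

A factor $1-x/w$ with $|w|<\delta/4$ has modulus at least $1$ at every $y_j$, so all such factors can be removed from $q$. After this, $|q(x)|\leqslant(9\kappa)^{m_1}$ for $|x|\leqslant2$.

Consider the polynomial $q(x)(1-x^2)^{\lceil\gamma'm_1\rceil}$. Its degree is less than $(1+2\gamma')m_1+2<m+4$, so it belongs to $\Pi_{m+3}$. At the points $y_j$, its modulus is at most $|q(y_j)|$. Within $\eta'$ of $\pm1$, its modulus is at most

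$$\big(9\kappa\,(3\eta')^{\gamma'}\big)^{m_1}\leqslant\varepsilon^{m_1/n}\leqslant\varepsilon^{m/((1+\gamma)n)},$$

where the first inequality follows from Lemma 3(d) if $C_0$ is large. As $B$ is symmetric, the proof is complete. □

Because $\psi_n^\eta$ is invariant under scaling, the theorem also covers low-rank corrections of any nonzero multiple of the identity. We next express it in terms of iteration counts.

**Corollary 1**
In the setting of Theorem 2, suppose that $\psi_n^\eta(AH)\leqslant\tau$ for some tolerance $\tau>0$.

(a) If $\tau\leqslant(3n)^{-2}$, then some spectral LMP with at most $Ck\log\Gamma\log^3(2\kappa)$ vectors makes MINRES reach the tolerance $\tau$, for every right-hand side, within
$$Cn\Big(1+\frac{\log\Gamma}{\log(1/\tau)}\Big)$$
steps.

(b) If $\tau\leqslant\Gamma^{-C/\gamma}$, then some spectral LMP with at most $C\gamma^{-2}k\log\Gamma\log^3(2\kappa)$ vectors does so within $(1+\gamma)n+4$ steps.

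*Proof*
In (a) we have $\varepsilon\leqslant\tau^{1/2}$, and we apply (15) with $\gamma=1$. In (b) we may assume that $n<N$, so that $\varepsilon\leqslant\Gamma\tau<1$. Apply Theorem 2 with $\gamma/4$ in place of $\gamma$ and with $m=\lceil(1+\gamma)n\rceil$. The exponent of $\varepsilon$ is at least $1+\gamma/2$, and $\Gamma^{C_0}(\Gamma\tau)^{1+\gamma/2}\leqslant\tau$. □

For example, if $\eta\leqslant1/(N\kappa)$ and $\tau=\sqrt\eta\leqslant(3n)^{-2}$, then part (a) gives $O(n)$ steps.

## 4. APPLICATIONS TO MODEL SPECTRA

We consider two families of matrices. The first shows that the perturbations in Theorem 2 are needed and that their size enters (14) in the right way. The second shows how the theorem yields lower bounds for all stable low-rank preconditioners at once.

### 4.1. A well-conditioned spectrum

We use the converse of the interlacing theorem, due to Fan and Pall [23]. Let a real symmetric matrix have eigenvalues $a_1\leqslant\dots\leqslant a_N$, and let $\mu_1\leqslant\dots\leqslant\mu_{N-k}$ satisfy $a_j\leqslant\mu_j\leqslant a_{j+k}$. Then the $\mu_j$ are the eigenvalues of the compression of this matrix to some real subspace of dimension $N-k$.

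**Theorem 3**
Let $k\geqslant1$, $n\geqslant3$ and $N=(k+1)(n-1)$, and let $A$ be symmetric with eigenvalues $\frac12+\frac j{2N}$, $j=1,\dots,N$.

(a) Some LMP (1) built on $k$ vectors satisfies $\psi_n^\eta(AH)\leqslant26^n\eta$ for all $\eta\in[0,1/2]$.

(b) Every spectral LMP built on at most $N/2$ vectors satisfies $\psi_m(AH_S)\geqslant100^{-m}$ for $1\leqslant m\leqslant N/4$.

*Proof*
Let $a_1\leqslant\dots\leqslant a_N$ be the eigenvalues of $A^{-1}$, and put $\mu_j=a_{(k+1)\lceil j/(k+1)\rceil}$ for $j\leqslant N-k$. These numbers satisfy the Fan–Pall inequalities and take only $n-1$ distinct values, all in $[1,2]$. Choose $Z_\perp$ with orthonormal columns so that they are the eigenvalues of $Z_\perp^TA^{-1}Z_\perp$, and let $S$ span the orthogonal complement. By (2), $AH$ is annihilated by

$$p(x)=(1-x)\prod_\mu(1-\mu x)\in\Pi_n,$$

where $\mu$ runs over the distinct values.

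The projector $P$ in (1) is similar to an orthogonal projector through $A^{1/2}$, so $\|P\|^2\leqslant2$. Also $\|S(S^TAS)^{-1}S^T\|\leqslant\|A^{-1}\|\leqslant2$, and hence $\|AH\|\leqslant4$. Let $\|E\|\leqslant4\eta$. Each factor of $p$ has norm at most $13$ at $AH$ and at $AH+E$, and its two values differ by at most $8\eta$. Therefore $\|p(AH+E)\|\leqslant8n\,13^{n-1}\eta\leqslant26^n\eta$, which proves (a).

In (b), at least $N/2$ of the original eigenvalues remain. Taking every $d$-th of them, with $d=\lfloor(N/2-1)/m\rfloor\geqslant N/(8m)$, gives $m+1$ points of $(0,1]$ that are at least $1/(16m)$ apart. For these points, the sum in (3) is at most

$$\sum_{j=0}^m\frac{(16m)^m}{j!\,(m-j)!}=\frac{(32m)^m}{m!}\leqslant100^m. \qquad\square$$

For $\eta=0$, the $k$ vectors in (a) give termination in $n$ steps, whereas $N/2$ eigenvectors do not give termination in $N/4$ steps. Theorem 2 thus has no counterpart without perturbations. The next corollary makes this quantitative.

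**Corollary 2**
For every sufficiently large $k$, there are instances of Theorem 2 with $\kappa\leqslant2$, $\gamma=1$, $\operatorname{rank}(H-I_N)\leqslant2k$ and $\Gamma$ arbitrarily large, in which (15) requires at least $k\log\Gamma/C$ eigenvectors.

*Proof*
Put $s=\lceil C_0\rceil+1$ and fix $k\geqslant8s$. In Theorem 3, take $\eta=e^{-13sn}$ and let $n\to\infty$. With $m=2sn$ we eventually have $m+3\leqslant N/4$. By part (a), the logarithm of the right-hand side of (15) is at most $(\log26-13)sn+o(n)$. If $K\leqslant N/2$, part (b) shows that the logarithm of the left-hand side is at least $-2sn\log100+o(n)$. This is impossible because $\log26+2\log100<13$. Hence $K>N/2$. Since $\log\Gamma=13sn+o(n)$, the claim follows. □

### 4.2. An indefinite spectrum without gaps

Theorem 2 does not say that the selected eigenvalues are those of smallest modulus. If both ends of a positive spectrum have high multiplicity, for instance, only interior eigenvectors can help. For an evenly filled indefinite spectrum, however, the rule of smallest modulus used in [7] is optimal up to logarithmic factors.

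**Corollary 3**
Let $N$ be even, and let $A$ be symmetric with $N$ equally spaced eigenvalues from $-1$ to $1$. Let $H$, $k$, $\eta$ and $\Gamma$ be as in Theorem 2. If $\psi_n^\eta(AH)\leqslant1/(6n)$, then

$$n\geqslant\frac N{Ck\log^5\Gamma}.$$

*Proof*
Theorem 2 with $\gamma=1$ gives $K\leqslant Ck\log^4\Gamma$, a degree $m\leqslant Cn\log\Gamma$ and a polynomial $q\in\Pi_m$ such that $|q|<1/2$ at all but $K$ eigenvalues of $A$. We may assume that $K<N$, as the claim is trivial otherwise. Every point of $[-1,1]$ is then within $s=2(K+1)/(N-1)$ of an eigenvalue at which $|q|<1/2$.

Let $Q(x)=q(x)(1-x^2)^m$, and let $\|Q\|_\infty\geqslant1$ be its maximum modulus on $[-1,1]$. On $[-1/2,1/2]$ we have $|q|\leqslant(4/3)^m\|Q\|_\infty$. Chebyshev's growth bound then gives $|q|\leqslant(16/3)^m\|Q\|_\infty$ on $[-1,1]$. It follows that $|Q|$ attains its maximum in $[-0.95,0.95]$. By Bernstein's inequality, $|Q'|\leqslant11m\|Q\|_\infty$ on $[-0.96,0.96]$. If $s\leqslant1/(100m)$, we would have $|q|\geqslant|Q|>1/2$ within distance $s$ of the maximum point, a contradiction. Hence $ms>1/100$, which gives the claim. □

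In the other direction, the spectral LMP built on the $k$ eigenvalues of smallest modulus leaves a spectrum in $\{k/N\leqslant|x|\leqslant1\}$. By the Chebyshev bound, MINRES then reaches a tolerance $\tau\leqslant1/2$ in $O((N/k)\log(1/\tau))$ steps.

## 5. CONCLUSIONS

We have compared the spectral LMP with all low-rank corrections of the identity, for each individual symmetric matrix and in terms of worst-case residuals rather than condition numbers. Suppose that the convergence obtained with a correction of rank $k$ persists under perturbations of relative size $\eta$. Then a positive definite preconditioner built on $O(\gamma^{-2}k\log\Gamma\log^3(2\kappa))$ eigenvectors reproduces its rate within a factor $1+\gamma$, in the sense of (15). In particular, indefinite and nonsymmetric update formulas, which call for a method such as GMRES, can save at most a polylogarithmic factor in the number of stored vectors. Other vectors can be much better than eigenvectors, but for bounded $\kappa$ the largest possible saving is of order $\log\Gamma$.

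Several limitations should be kept in mind. The constants have not been optimized. Because of the prefactor in (15), the factor $1+\gamma$ carries over to iteration counts only at very small tolerances, and Corollary 1(a) is the relevant statement at moderate ones. The stability of the spectral LMP itself has been proved only for symmetric perturbations, of a smaller size than $\eta$. We do not know whether the factor $\log^3(2\kappa)$ is needed. Finally, the theorem establishes that suitable eigenvectors exist. Identifying them from the Ritz information of earlier solves remains an open problem.

## REFERENCES

1. Nicolaides RA. Deflation of conjugate gradients with applications to boundary value problems. *SIAM Journal on Numerical Analysis* 1987; **24**:355–365.
2. Saad Y, Yeung M, Erhel J, Guyomarc'h F. A deflated version of the conjugate gradient algorithm. *SIAM Journal on Scientific Computing* 2000; **21**:1909–1926.
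3. Parks M, de Sturler E, Mackey G, Johnson D, Maiti S. Recycling Krylov subspaces for sequences of linear systems. *SIAM Journal on Scientific Computing* 2006; **28**:1651–1674.
4. Gaul A, Gutknecht MH, Liesen J, Nabben R. A framework for deflated and augmented Krylov subspace methods. *SIAM Journal on Matrix Analysis and Applications* 2013; **34**:495–518.
5. Morales JL, Nocedal J. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM Journal on Optimization* 2000; **10**:1079–1096.
6. Gratton S, Sartenaer A, Tshimanga J. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM Journal on Optimization* 2011; **21**:912–935.
7. Gratton S, Mercier S, Tardieu N, Vasseur X. Limited memory preconditioners for symmetric indefinite problems with application to structural mechanics. *Numerical Linear Algebra with Applications* 2016. DOI: 10.1002/nla.2058.
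8. Mercier S, Gratton S, Tardieu N, Vasseur X. A new preconditioner update strategy for the solution of sequences of linear systems in structural mechanics: application to saddle point problems in elasticity. *Computational Mechanics* 2017; **60**:969–982.
9. Frangella Z, Tropp JA, Udell M. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications* 2023; **44**:718–752.
10. Giraud L, Gratton S. On the sensitivity of some spectral preconditioners. *SIAM Journal on Matrix Analysis and Applications* 2006; **27**:1089–1105.
11. Diouane Y, Gürol S, Mouhtal O, Orban D. Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808, 2026.
12. Farrell PE. The number of distinct eigenvalues of a matrix after perturbation. *SIAM Journal on Matrix Analysis and Applications* 2016; **37**:572–576.
13. Sifuentes JA, Embree M, Morgan RB. GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning. *SIAM Journal on Matrix Analysis and Applications* 2013; **34**:1066–1088.
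14. Carr AK, de Sturler E, Embree M. Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix. arXiv:2210.12053, 2022.
15. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
16. Greenbaum A, Pták V, Strakoš Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**:465–469.
17. Driscoll TA, Toh KC, Trefethen LN. From potential theory to matrix iterations in six steps. *SIAM Review* 1998; **40**:547–578.
18. Beckermann B, Kuijlaars ABJ. Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis* 2001; **39**:300–329.
19. Greenbaum A. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra and its Applications* 1989; **113**:7–63.
20. Bordenave C, Chafaï D. Around the circular law. *Probability Surveys* 2012; **9**:1–89.
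21. Jain V, Sah A, Sawhney M. On the real Davies' conjecture. *Annals of Probability* 2021; **49**:3011–3031. Statements are numbered as in arXiv:2005.08908.
22. Benedicks M. Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$. *Arkiv för Matematik* 1980; **18**:53–72.
23. Fan K, Pall G. Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics* 1957; **9**:298–304.
24. Greenbaum A. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik* 1979; **33**:181–193.
25. Liesen J, Tichý P. The worst-case GMRES for normal matrices. *BIT Numerical Mathematics* 2004; **44**:79–98.
26. Banks J, Garza-Vargas J, Kulkarni A, Srivastava N. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, 2020.
27. Ransford T. *Potential Theory in the Complex Plane*. Cambridge University Press: Cambridge, 1995.
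28. Saff EB, Totik V. *Logarithmic Potentials with External Fields*. Springer: Berlin, 1997.
29. Bang T. A solution of the "plank problem". *Proceedings of the American Mathematical Society* 1951; **2**:990–993.
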